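\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Dense Versus Universal Existence of Input and State Interval Observers for Lipschitz Systems with Unbounded Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the existence of stable simultaneous input and state interval observers for globally Lipschitz discrete-time systems with $n$ states, bounded noise, unbounded inputs and feedthrough of any rank. Fix an open convex set of admissible Jacobians. Suppose that some input enters the state equation and that at most $2n-1$ independent outputs are free of unknown-input feedthrough. We prove that stable observers exist for a dense set of systems in this class, in the Lipschitz seminorm, only if they exist for all of them. This happens exactly when no periodic sequence of admissible Jacobians hides a growing state difference. Otherwise, the class contains an open ball of systems for which, at every positive noise level, every observer with a fixed delay has worst-case widths that grow at least like a power of the input amplitude. With $2n+1$ or more feedthrough-free outputs, we show that stable observers exist densely in every such class. The value $2n$ remains open.
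\end{abstract}

\section{Introduction}

\emph{Motivation.} An estimator for a system under attack should enclose the state and the attack signal in intervals whose widths do not depend on the size of the attack. For nonlinear systems, such estimators are usually certified by a worst-case test on Jacobian bounds. These tests appear very conservative. A linear system with more outputs than unknown inputs generically has no invariant zeros, and generic nonlinear systems on compact spaces are observable from few sensors. One therefore expects that, given a few redundant sensors, the systems without an observer are exceptional and disappear under a small change of the model. We show that this expectation is wrong when the inputs are unbounded.

\emph{Literature review.} For linear systems, existence is governed by strong detectability and a rank condition \cite{hautus,yong}. Khajenejad and Yong posed the simultaneous input and state interval estimation problem for Lipschitz systems with full-rank \cite{full} and rank-deficient \cite{source} feedthrough. The latter paper proposes sufficient stability conditions and asks for necessary ones. Later work synthesizes gains from Jacobian bounds, again under sufficient conditions \cite{resilient}. For an individual nonlinear system, Guo, Moreno and Streif \cite{guo} show that a robust unknown input estimator exists if and only if an incremental detectability inequality holds. Martinelli \cite{martinelli} characterizes local observability with unknown inputs. These results do not say how common the systems that admit an observer are.

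The classical answers to that kind of question are the genericity theorems of Takens \cite{takens} and Aeyels \cite{aeyels}, and their extensions to systems with more outputs than known inputs \cite{gk,ammar}. They rely on compactness and do not give error bounds that are uniform over unbounded inputs.

Our main construction borrows its viewpoint from stable intersections of Cantor sets \cite{newhouse,moreira,asaoka} and from blenders \cite{bonatti}, where intersections persist although a dimension count would rule them out. Using randomness and a union bound to obtain such persistence goes back to Moreira and Yoccoz \cite{moreira}. Our density theorem is a large-scale version of Whitney's general position argument \cite{whitney}. It uses the local lemma, as is common for metric embeddings \cite{naor,fukano}.

\emph{Contributions.} Let $n$ be the state dimension, $l$ the number of outputs, $H$ the feedthrough matrix of the unknown input, and $q\triangleq l-\rk(H)$. Consider the systems whose Jacobians stay in a compact subset of a given open convex set. Suppose that some unbounded input enters the state equation and that $q\le 2n-1$. We prove that stable observers exist for a \emph{dense} set of these systems, in the Lipschitz seminorm, if and only if they exist for \emph{every} one of them, and we give the exact condition on the Jacobians (Theorem~\ref{thm:main}). A worst-case Jacobian condition is thus necessary even for a design that may exclude a nowhere dense set of models.

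The main step is Theorem~\ref{thm:robust}, which produces an open ball of systems without a stable observer whenever the condition fails. One scalar input suffices for this against $2n-1$ sensors. The observer may know the model and the initial state exactly, use unlimited memory and answer with any fixed delay. Finally, Theorem~\ref{thm:dense} shows that stable observers exist densely when $q\ge 2n+1$, so the range $q\le 2n-1$ is optimal up to one sensor.

\section{Preliminaries}

\emph{Notation.} We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the induced matrix norm, $\Ball(x,r)$ for a closed ball and $\Lip(h)$ for the Lipschitz constant. The pseudoinverse of $M$ is $M^\dagger$, and $(a,b)$ stacks $a$ on top of $b$. An \emph{interval} is a set $\{x:\underline x\le x\le\overline x\}$, and its \emph{width} is $|\overline x-\underline x|$.

\begin{defn}[Jacobian Class]
For a nonempty open convex set $\cU\subseteq\R^{(n+l)\times n}$, the class $\cS(\cU)$ consists of the Lipschitz maps $F:\R^n\to\R^{n+l}$ whose Jacobian lies almost everywhere in a compact subset of $\cU$. Openness and density refer to the seminorm $\Lip$.
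\end{defn}

Open entrywise bounds on the partial derivatives give such a set $\cU$. If $\cU$ is the whole space, then $\cS(\cU)$ contains all Lipschitz maps.

We use two elementary facts. First, if the Jacobian of $F$ lies almost everywhere in a compact convex set $\cK$, then $F(x')-F(x)=M(x'-x)$ for some $M\in\cK$; this follows by mollifying and integrating along the segment. Second, for $e\ne0$ and any $z$, some matrix of norm $|z|/|e|$ maps $e$ to $z$.

\begin{defn}[Cubes, Trees and Marks]\label{def:marks}
Fix $s_0>0$, an odd integer $N\ge3$ and a depth $J\ge0$, and put $s_j\triangleq s_0N^{-j}$. In any dimension, a \emph{level-$j$ cube} is a half-open cell of the grid of mesh $s_j$. Its \emph{children} are the level-$(j+1)$ cubes inside it.

A \emph{quarter tree} starts from one level-$0$ cube, its root, and keeps at least a quarter of the children of every kept cube of level less than $J$. Its level-$J$ cubes are its \emph{leaves}.

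Given a set $X$, a level-$J$ cube is \emph{marked} for $X$ if it meets $X$. A cube of level $j<J$ is marked if more than half of its children are marked.
\end{defn}

Since $N$ is odd, more than half of the children of an unmarked cube of level $j<J$ are unmarked.

\begin{prop}[Lov\'asz Local Lemma {\cite[Ch.~5]{alon}}]\label{prop:lll}
Consider finitely many events of probability at most $p_0$, each independent of the collection of all but at most $d_0$ of the others. If $3p_0(d_0+1)\le1$, then with positive probability none of them occurs.
\end{prop}

\section{Problem Formulation}

\noindent\textbf{\emph{System Assumptions.}} As in \cite{source}, we consider
\begin{equation}\label{eq:sys}
\begin{aligned}
x_{k+1}&=f(x_k)+Bu_k+Gd_k+w_k,\\
y_k&=g(x_k)+Du_k+Hd_k+v_k,
\end{aligned}
\end{equation}
with state $x_k\in\R^n$, output $y_k\in\R^l$, known input $u_k$ and unknown input $d_k\in\R^p$. The noise satisfies $|w_k|,|v_k|\le\nu$ for a known $\nu>0$, and $x_0$ lies in a known interval. The matrices are fixed, and $E\triangleq(G,H)$ has full column rank. We identify the system with the known Lipschitz map $F\triangleq(f,g)$ and call a solution of \eqref{eq:sys} a \emph{run}.

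Let the rows of $P\in\R^{q\times l}$ be an orthonormal basis of the orthogonal complement of the range of $H$. Then $Py_k$ is the feedthrough-free part of the output, and $P^\top P=I-HH^\dagger$.

\smallskip
\noindent\textbf{\emph{Unknown Input (or Attack) Signal Assumptions.}} Every sequence $(d_k)$ is allowed, and so is every sequence $(u_k)$.

\begin{defn}[Observers and Solvability]
An \emph{interval observer with delay $\tau\ge0$} is any rule that maps the inputs $u$ and outputs $y$ up to time $k+\tau$ to intervals that contain $x_k$ and, for $k\ge1$, $d_{k-1}$ on every run. It is \emph{stable} if their widths $\Delta^x_k$, $\Delta^d_{k-1}$ are bounded uniformly over all times and runs.

The system is \emph{solvable} if it has a stable observer with $\tau=0$ for every $\nu$ and every initial interval. It is \emph{weakly solvable} if, for some $\nu>0$, some exactly known $x_0$ and some $\tau$, it has an observer whose state widths are bounded along each individual run.
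\end{defn}

Unlike the recursion in \cite{source}, the estimate of $x_k$ may use $y_k$. This is unavoidable when $H$ is rank deficient: adding an element of $\ker H$ to $d_{k-1}$ can move $x_k$ arbitrarily far without changing earlier outputs.

\begin{problem}
For which sets $\cU$ are the solvable systems dense in $\cS(\cU)$, and for which is every system in $\cS(\cU)$ solvable?
\end{problem}

\section{Existence of Stable Simultaneous Input and State Interval Observers}

\subsection{A Condition on the Jacobians and an Observer}

\begin{defn}[Hidden Cycle]
A \emph{hidden cycle} in $\cU$ consists of matrices $M_0,\dots,M_{T_0-1}\in\cU$, nonzero vectors $e_0,\dots,e_{T_0}$, vectors $\delta_k$ and a number $\lambda>1$ such that
\[
M_ke_k+E\delta_k=(e_{k+1},0)\quad(0\le k<T_0),\qquad e_{T_0}=\lambda e_0 .
\]
\end{defn}

A hidden cycle is an unstable invariant zero of a periodic linear system with matrices in $\cU$. We first show that their absence is sufficient. This is the elementary direction, and it uses closing and scaling arguments of the kind familiar from linear difference inclusions.

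A \emph{$\sigma$-chain of length $k$} in $\cK$ is a sequence with $M_i\in\cK$ and $|M_ie_i+E\delta_i-(e_{i+1},0)|\le\sigma$ for $0\le i\le k$.

\begin{lem}[Decay of Hidden Differences]\label{lem:decay}
Suppose that $\cU$ has no hidden cycle. For each compact $\cK\subset\cU$, there are $c\ge1$ and $\rho\in(0,1)$ such that every $\sigma$-chain of length $k$ in $\cK$ satisfies $|e_k|\le c\rho^k|e_0|+c\sigma$.
\end{lem}

\begin{proof}
Each step below holds for every compact $\cK\subset\cU$.

\emph{Step 1: $|e_1|\le c(|e_0|+\sigma)$ for chains of length one.} Otherwise, normalize $|e_1|=1$ and pass to a limit. We obtain a unit vector $e$, a matrix $M\in\cK$ and vectors $\delta,\delta',z$ with $E\delta=(e,0)$ and $Me+E\delta'=(z,0)$. Put $e'=e+z/\lambda$. For large $\lambda$, some $M'\in\cU$ satisfies $M'e'=Me$. Then $M'e'+E(\delta'+\lambda\delta)=(\lambda e',0)$ is a hidden cycle.

\emph{Step 2: $|e_k|\le c|e_0|$ for $0$-chains.} Otherwise, by Step 1, there are $0$-chains of nonzero vectors along which the norm doubles arbitrarily often. By compactness of the unit sphere, we find such a chain and $i<j$ with $\lambda\triangleq|e_j|/|e_i|\ge2$ and with $|e_j/\lambda-e_i|/|e_i|$ as small as we wish. Replace $e_i$ by $e_j/\lambda$, and $M_i$ by a nearby $M'\in\cU$ with $M'e_j/\lambda=M_ie_i$. This gives a hidden cycle.

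\emph{Step 3: Decay.} Choose $\beta>1$ with $\beta\cK\subset\cU$. If $(M_i,e_i,\delta_i)$ is a $0$-chain, so is $(\beta M_i,\beta^ie_i,\beta^{i+1}\delta_i)$. Step 2 gives $|e_k|\le c\beta^{-k}|e_0|$.

\emph{Step 4: Noise.} Let $\cK'\subset\cU$ be a closed $\gamma$-neighborhood of $\cK$. If $|e_i|>\sigma/\gamma$, then the $i$-th relation holds exactly for a matrix in $\cK'$. If this is so for all $i\le k$, apply Step 3 to $\cK'$. Otherwise, let $j\le k$ be the last index with $|e_j|\le\sigma/\gamma$. If $j=k$, we are done. If $j<k$, bound $e_{j+1}$ by Step 1 and apply Step 3 from there on.
\end{proof}

\begin{thm}[Sufficiency]\label{thm:suff}
If $\cU$ has no hidden cycle, then every $F\in\cS(\cU)$ is solvable. Moreover, it has an observer with $\tau=0$ and
\[
\Delta^x_k+\Delta^d_{k-1}\le c_F(\rho_F^k\Delta^x_0+\nu),\qquad \rho_F<1 .
\]
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:decay} to a compact convex $\cK\subset\cU$ that contains the Jacobians of $F$, and choose $k_0$ with $c\rho^{k_0}\le1/2$. Let $\mathcal I_0$ be the initial interval. For $k\ge1$, put $k'=\max(0,k-k_0)$. Let $\mathcal I_k$ be the smallest interval containing the final states of all run segments on $[k',k]$ that start in $\mathcal I_{k'}$ and match the data. By induction, $x_k\in\mathcal I_k$.

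The difference of two such segments is a $2\nu$-chain. Hence $\Delta^x_k\le c\Delta^x_0+2c\nu$ for $k\le k_0$, and $\Delta^x_k\le\Delta^x_{k-k_0}/2+2c\nu$ afterwards. For the input, enclose the right-hand side of
\begin{equation}\label{eq:input}
d_{k-1}=E^\dagger\begin{bmatrix}x_k-f(x_{k-1})-Bu_{k-1}-w_{k-1}\\ y_{k-1}-g(x_{k-1})-Du_{k-1}-v_{k-1}\end{bmatrix}
\end{equation}
over the state and noise intervals. The resulting width is $O(\Delta^x_k+\Delta^x_{k-1}+\nu)$.
\end{proof}

\subsection{Hidden Transitions that Survive Perturbation}

For the converse, we follow the set $X\subset\R^{2n}$ of state pairs reached by two runs with equal outputs. Each time step imposes up to $2n-1$ equations on a pair, so a dimension count suggests that a perturbation soon removes all separated pairs. We will show that $X$ nevertheless keeps many marked cubes.

Two facts are responsible. First, a randomly roughened system has, with positive probability, a transition from any given marked cube to any given unmarked cube, and no small Lipschitz perturbation destroys all such transitions (Lemma~\ref{lem:random}). Second, an unbounded input makes $X$ invariant along a line. There are then so few possible patterns of marks that one realization works for all of them (Lemma~\ref{lem:step}).

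Points of $\R^{4n}$ are written $\pi=(\pi_1,\dots,\pi_4)$ with $\pi_i\in\R^n$. They will represent a pair and its successor.

\begin{lem}[Robust Intersection]\label{lem:random}
Let $L:\R^{4n}\to\R^{4n-1}$ be linear and onto, with kernel spanned by a vector $a$ with $a_1\neq0$ and $a_2\ne0$. There is $c_0>0$ with the following property.

Let $\eta\in(0,1]$, let $K$ be a sufficiently large odd integer, and let $N$ be a sufficiently large odd multiple of $K$. For all $s_0$, $J$ and all centers $\xi,\xi'$ of level-$0$ cubes of $\R^n$, there are random $\eta$-Lipschitz maps
\[
W^1:\R^n\to\R^{3n-1},\qquad W^2:\R^n\to\R^n,
\]
supported in $\Ball(\xi,Ks_0/2)$ and $\Ball(\xi',Ks_0/2)$, as follows. Fix a quarter tree in $\R^{4n}$ and a point $\pi^0$ of its root with $\pi^0_1=\xi$, $\pi^0_2=\xi'$. On an event of probability at least $c_0$, for \emph{every} map $Z$ on the root with
\begin{equation}\label{eq:Z}
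\Lip(Z)\le 1/(2N^2),\qquad |L\pi^0+Z(\pi^0)|\le s_1/2,
\end{equation}
some point $\pi$ of a leaf satisfies
\[
\big|L\pi+\big(W^1(\pi_1),W^2(\pi_2)\big)+Z(\pi)\big|\le s_J .
\]
\end{lem}

\begin{proof}
Append a last row to $L$ to get an invertible matrix $\bar L$. Put
\[
K_1=\|\bar L\|+1,\quad K_0=\lceil K_1/\eta\rceil,\quad c_0=\frac{|\det\bar L|}{64(2K_1)^{4n}},
\]
and let $K\ge32nK_0$.

\emph{Step 1: The random maps.} We work separately in two copies of $\R^n$. The level-$0$ \emph{tile} is the cube of side $Ks_0$ centered at $\xi$ in the first copy and at $\xi'$ in the second. For $j\ge1$, the level-$j$ tiles are the half-open cells of the grid of mesh $Ks_j$. A level-$j$ tile consists of $K^n$ level-$j$ cubes and, for $j\ge1$, lies in one level-$(j-1)$ cube. Its \emph{core} is obtained by deleting the outer $K_0$ layers of cubes. The level-$0$ tile is \emph{active}, and a level-$(j+1)$ tile is active if it lies in the core of an active level-$j$ tile.

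To each active tile $V$ of level $j\le J$, attach an independent vector $\omega_V$ with independent entries uniform on $[-K_1s_j,K_1s_j]$. It has $3n-1$ entries in the first copy and $n+1$ in the second. In each copy, form
\[
\sum_V\min\Big\{1,\frac{\dist(x,\R^n\setminus V)}{K_0s_j}\Big\}\,\omega_V .
\]
The first sum is $W^1$. The second, without its last entry, is $W^2$. The coefficient of $\omega_V$ varies only on $V$ minus its core, and these sets are disjoint. So both maps are $\eta$-Lipschitz. Let $W_j(\pi)$ be the contribution of level $j$ to $(W^1(\pi_1),W^2(\pi_2))$.

\emph{Step 2: Pruning.} Delete from the tree, with its descendants, every level-$j$ cube whose first or second factor is not in the core of a level-$j$ tile. The root stays. Each remaining cube of level less than $J$ keeps a fraction at least $1/4-4nK_0/K\ge1/8$ of its children. From now on we use this pruned tree. The first two factors of each of its level-$j$ cubes lie in cores of active tiles, and $W_0,\dots,W_j$ are constant on such a cube.

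\emph{Step 3: Good points.} Put $K_2=K/\min(|a_1|,|a_2|)$ and $N'=\lfloor N/(64nK_2|a|)\rfloor$. The \emph{probes} of a point $\pi$ in a tree cube $Q$ of level $j<J$ are
\[
\pi+iK_2s_{j+1}a,\qquad i=1,\dots,N'.
\]
They have the same image under $L$ as $\pi$. Their first components lie in distinct level-$(j+1)$ tiles, and so do their second components. Call $\pi$ \emph{good} in $Q$ if at least $N'/32$ of its probes lie in children of $Q$ that belong to the tree. Every point of a leaf is good in that leaf.

Each probe is a shift by at most $s_j/(64n)$. For $\pi$ uniform in $Q$, it therefore lies in such a child with probability at least $1/8-4n/(64n)=1/16$. It follows that the good points fill at least $1/32$ of $Q$.

\emph{Step 4: Jumps.} Let $z$ lie in a tree cube $Q$ of level $j$. Let $\omega(z)\in\R^{4n}$ stack the vectors of the two level-$j$ tiles containing $z_1$ and $z_2$. For $r\in\R^{4n-1}$ with $|r|\le s_j$, put
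\[
z^{[r]}\triangleq z-\bar L^{-1}\big(\omega(z)+(r,0)\big).
\]
This point is uniform on a parallelepiped that contains $Q$ and has volume $(2K_1s_j)^{4n}/|\det\bar L|$. Hence it is a good point of $Q$ with probability at least $2c_0$. Whenever $z^{[r]}\in Q$,
\begin{equation}\label{eq:jump}
Lz^{[r]}+W_j(z^{[r]})=Lz-r .
\end{equation}

\emph{Step 5: Live points.} Every point of a leaf is \emph{live} in it. A good point $\pi$ of a tree cube $Q$ of level $j<J$ is live in $Q$ if the following holds. For every $r$ in
\[
\mathcal N_j\triangleq s_{j+2}\Z^{4n-1}\cap\Ball(0,s_{j+1}),
\]
some probe $z$ of $\pi$ lies in a tree child $Q'$ of $Q$ and has its level-$(j+1)$ jump $z^{[r]}$ live in $Q'$. This depends only on tiles of level greater than $j$ inside the first two factors of $Q$.

We claim that each fixed good point is live with probability at least $1/2$, and use downward induction on $j$. Fix $r$ and a probe $z\in Q'$. Conditioning on $\omega(z)$ shows that $z^{[r]}$ is live in $Q'$ with probability at least $c_0$. Different probes use disjoint families of tiles, so these events are independent. Thus $\pi$ fails to be live with probability at most
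\[
(2N+1)^{4n}(1-c_0)^{N'/32}.
\]
This is at most $1/2$ for large $N$, because $N'$ grows linearly in $N$. The claim follows. In particular, $(\pi^0)^{[0]}$ is live in the root with probability at least $c_0$. This is the required event, and it does not involve $Z$.

\emph{Step 6: Descent.} On this event, take any $Z$ satisfying \eqref{eq:Z}, and put $\mathcal R_j=L+W_0+\dots+W_j+Z$. We find, at each level $j$, a live point $\pi$ of a tree cube with $|\mathcal R_j(\pi)|\le s_{j+1}$. For $j=0$, the point $(\pi^0)^{[0]}$ works by \eqref{eq:Z} and \eqref{eq:jump}. Given $\pi$ at level $j<J$, choose $r\in\mathcal N_j$ within $s_{j+2}/2$ of $\mathcal R_j(\pi)$, and let $\pi'=z^{[r]}$ be a corresponding live point. The points $\pi,\pi'$ lie in the same level-$j$ cube, so Step 2 and \eqref{eq:jump} give
\[
\mathcal R_{j+1}(\pi')=\mathcal R_j(\pi)-r+Z(\pi')-Z(\pi).
\]
Its norm is at most $s_{j+2}/2+s_j/(2N^2)=s_{j+2}$. Level $J$ gives the lemma.
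\end{proof}

We next apply this to one step of a hidden cycle. A \emph{normalized step} consists of an invertible $A\in\R^{n\times n}$, a matrix $C\in\R^{(2n-1)\times n}$ and vectors $e,e^+,\kappa$ with
\[
|e|=|e^+|=1,\qquad Ce=0,\qquad e^+=Ae+\kappa .
\]
Let $b$ be the first coordinate vector of $\R^n$. Given $\beta>0$, an \emph{$e$-cube} is a level-$0$ cube of $\R^{2n}$ whose center $(\xi,\xi')$ satisfies $|\xi'-\xi-e|\le\beta$. A \emph{column} is the family of translates of a level-$0$ cube by integer multiples of $s_0(b,b)$.

\begin{defn}[Rich Sets and Successors]\label{def:rich}
A set $X\subseteq\R^{2n}$ is \emph{$(\alpha,R,o,e)$-rich} if $X+\R(b,b)=X$ and at least $\alpha R^{n-1}$ columns contain an $e$-cube that is marked for $X$ and has $|\xi-o|\le R$.

Given maps $\varphi,\psi$ and $\theta>0$, call $(x,x')\in X$ \emph{usable} if
\[
|x-o|\le2R,\quad|x'-x-e|\le\tfrac12,\quad|\psi(x)-\psi(x')|\le\theta .
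\]
The \emph{successor} of $X$ is
\[
X^+\triangleq\R(b,b)+\bigcup_{(x,x')\ \mathrm{usable}}\Ball\big((\varphi(x),\varphi(x')+\kappa),\theta\big).
\]
\end{defn}

The pattern of marks is the same in all cubes of a column. Also, for $R\ge s_0$, richness is unaffected when $o$ moves along $b$.

\begin{lem}[Propagation of Richness]\label{lem:step}
Fix finitely many normalized steps and $\eta\in(0,1]$. There are $0<s_0\le\beta\le1/4$, an odd $N$, $\varepsilon_1>0$, $\Lambda\ge2$, and a depth $J$ for each $\theta\in(0,1]$, with the following property.

For each of the steps, if $0<\alpha\le1$ and $\alpha R\ge\Lambda\theta^{-2n}$, then there is $\Phi:\R^n\to\R^{3n-1}$ with $\Lip(\Phi)\le2\eta$ and $|\Phi|\le1$ such that, for \emph{every} $h$ with $\Lip(h)\le\varepsilon_1$, every $o$ and every $(\alpha,R,o,e)$-rich $X$, the successor under
\[
(\varphi(x),\psi(x))=(Ax,Cx)+\Phi(x)+h(x)
\]
is $(\alpha\Lambda^{-n},\Lambda R,\varphi(o),e^+)$-rich.
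\end{lem}

\begin{proof}
We treat one step. Every constant below only has to be small or large enough, so common choices exist for finitely many steps. Implied constants do not depend on $\alpha,R,\theta,h,o,X$ or $\Lambda$. Write $h=(h_1,h_2)$.

\emph{Step 1: Constants.} Choose $C_1,C_2$ close to $C$, both injective, such that $[\,C_1\ \ {-C_2}\,]$ has rank $2n-1$. A generic choice works. Then
\[
L\pi\triangleq(A\pi_1-\pi_3,\ C_1\pi_1-C_2\pi_2,\ A\pi_2-\pi_4)
\]
satisfies the hypothesis of Lemma~\ref{lem:random}. Take $c_0,K,N$ from that lemma. Take $\beta\le1/4$ small, and $s_0\le\beta/K$ with $1/s_0$ an integer. The number $L_1=\max(\|A\|,\|C\|)+3$ will bound $\Lip(\varphi)$ and $\Lip(\psi)$. Let $J\ge0$ be minimal with $(2L_1+1)s_J\le\theta$, so that $N^{2nJ}=O(\theta^{-2n})$.

\emph{Step 2: Sites.} Let translations of $\R^n$ act on both members of a pair. Modulo $s_0\Z\times(4\Z)^{n-1}$, the $e$-cubes fall into finitely many classes, numbered $i=0,\dots,n_0-1$. From class $i$, choose a cube whose $\xi$ has first coordinate $4i+s_0/2$. The translates of these cubes by $4n_0\Z\times(4\Z)^{n-1}$ are the \emph{sites}. Every column of $e$-cubes contains sites at spacing $4n_0$. The points $\xi$ of distinct sites are at least $4$ apart, so all the balls $\Ball(\xi,1/4)$, $\Ball(\xi',1/4)$ are disjoint.

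Using a fixed cutoff function inside these balls, modify $(Ax,Cx)$ so that it becomes
\begin{align*}
&\big(Ax,\ C\xi+C_1(x-\xi)\big)&&\text{on }\Ball(\xi,\tfrac18),\\
&\big(A(\xi+e+x-\xi'),\ C\xi+C_2(x-\xi')\big)&&\text{on }\Ball(\xi',\tfrac18).
\end{align*}
Since $Ce=0$, the modification is $\eta$-Lipschitz if $\beta$ and $\|C_i-C\|$ were chosen small enough in terms of $A,C,\eta$.

At each site, also add the random maps of Lemma~\ref{lem:random}: $W^1$ to both components, and $W^2$ to the first. Let $R'$ be the least multiple of $4n_0$ exceeding $2R$. Make these choices independently for sites that are distinct modulo $R'\Z^n$, and extend them periodically. The sum of all modifications is $\Phi$. It is $2\eta$-Lipschitz and supported in disjoint balls of radius $1/4$, so $|\Phi|\le1$.

\emph{Step 3: A short description of $(h,o,X)$.} Translate the argument by an element of $R'\Z^n$ and subtract an integer vector from $\varphi$. This preserves $\Phi$ and all grids, so we may assume $|o|\le R'$ and $|h_1(o)|\le1$. Select $\mu=\lceil\alpha R^{n-1}\rceil$ of the columns that witness richness. On each, select $S=\lfloor R/(4n_0)\rfloor$ consecutive sites with $|\xi-o|\le R$. These $\mu S$ sites are distinct modulo $R'\Z^n$.

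Split the selected sites of each column into consecutive groups of $S_0=\lceil8n/c_0\rceil$, the last possibly shorter. Put
\[
\varepsilon_1=\min\Big\{\frac{s_1}{64n_0S_0},\ \frac1{4N^2},\ \frac1{2\|A^{-1}\|}\Big\}.
\]
For each group, record a point $\hat h\in(s_1/4)\Z^n$ within $s_1/8$ of the value $h_1(\xi)$ at its first site. At every site of the group,
\begin{equation}\label{eq:record}
\big|\big(h_1(\xi)-\hat h,\ h_2(\xi)-h_2(\xi'),\ h_1(\xi')-\hat h\big)\big|\le s_1/2 .
\end{equation}
Consecutive records differ by at most one grid step in each coordinate. The \emph{target} of a site is the level-$0$ cube containing $(A\xi+\hat h,\,A\xi+\hat h+e^+)$. It is an $e^+$-cube.

The \emph{description} lists the selected sites, the records, the marks for $X$ inside these sites, and the marks for $X^+$ inside their targets. On each column, the first site and first record have $O(R^{2n})$ possibilities, and each later record has at most $3^n$. All sites and targets lie in $\Ball(0,O(R))$, which meets only $O(R^{n-1})$ columns of $e$-cubes or $e^+$-cubes. Since $X$ and $X^+$ are invariant along $(b,b)$, the marks of a column are specified by $N^{2nJ}$ bits. Hence, over all realizations of $\Phi$ and all $(h,o,X)$, the number of descriptions is at most
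\begin{equation}\label{eq:count}
3^{n\mu S/S_0}\exp\big(O(\mu\log R+R^{n-1}\theta^{-2n})\big).
\end{equation}

\emph{Step 4: Choice of $\Phi$.} Fix a description in which at least half of the sites have unmarked targets. For such a site, form a tree rooted at the product of the site and its target. From each kept product, keep the products of a marked child of the first factor with an unmarked child of the second. This is a quarter tree. Both the tree and the point
\[
\pi^0=(\xi,\ \xi',\ A\xi+\hat h,\ A\xi+\hat h+e^+)
\]
are determined by the description. The corresponding events of Lemma~\ref{lem:random} are independent for different sites. The probability that none occurs is at most $\exp(-c_0\mu S/2)$.

The first factor in \eqref{eq:count} is at most $\exp(c_0\mu S/4)$. The second is less than $\exp(c_0\mu S/4)$ for large $\Lambda$, because $R\ge\Lambda$ and $\mu R\ge\Lambda R^{n-1}\theta^{-2n}$. By the union bound, we can fix one realization of $\Phi$ for which, in every such description, the event occurs at some site with an unmarked target.

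\emph{Step 5: Most targets are marked.} For this $\Phi$, suppose that some $(h,o,X)$ has a description as in Step 4, and take a site at which the event occurs. On the root of its tree,
\begin{multline*}
\big(\varphi(\pi_1)-\pi_3,\ \psi(\pi_1)-\psi(\pi_2),\ \varphi(\pi_2)+\kappa-\pi_4\big)\\
=L\pi+\big(W^1(\pi_1),W^2(\pi_2)\big)+Z(\pi),
\end{multline*}
where $\Lip(Z)\le2\varepsilon_1$, and $L\pi^0+Z(\pi^0)$ is the vector in \eqref{eq:record}. So \eqref{eq:Z} holds, and the left-hand side has norm at most $s_J$ at some point $\pi$ of a leaf.

The level-$J$ cube containing $(\pi_1,\pi_2)$ is marked, so it contains a pair $(x,x')\in X$. By the choice of $J$, this pair is usable and $(\pi_3,\pi_4)\in X^+$. But the level-$J$ cube containing $(\pi_3,\pi_4)$ is unmarked for $X^+$. This contradiction shows that more than $\mu S/2$ sites always have marked targets.

\emph{Step 6: Counting columns.} Since $\varepsilon_1\le1/(2\|A^{-1}\|)$, the map $\xi\mapsto A\xi+h_1(\xi)$ is bi-Lipschitz. So each cube is the target of $O(1)$ selected sites. The first components of all targets lie within $O(R)$ of $\varphi(o)$, so each column contains $O(R)$ targets. The marked targets therefore occupy at least a constant multiple of $\mu$ columns. For large $\Lambda$, this is the asserted richness.
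\end{proof}

\subsection{Open Sets of Systems Without an Observer}

\begin{thm}[Robust Nonexistence]\label{thm:robust}
Suppose that $[\,B\ \ G\,]\ne0$, $q\le2n-1$, and $\cU$ has a hidden cycle. Let $F_0\in\cS(\cU)$ and let $\Omega\subset\R^n$ be bounded. There are $F\in\cS(\cU)$, equal to $F_0$ on $\Omega$, and $\varepsilon,\gamma>0$ such that every system $F+h$ with $\Lip(h)\le\varepsilon$ has the following properties.
\begin{enumerate}
\item[(a)] For all $x_0$, $\nu>0$, $\tau\ge0$ and all sufficiently large $\bar d$, there are a time $k\le\log\bar d$ and two runs from $x_0$ that have the same $u$, have all inputs bounded by $\bar d$, have equal outputs up to time $k+\tau$, and satisfy
\[
|x_k-x_k'|\ge\bar d^{\,\gamma}.
\]
\item[(b)] The system is not weakly solvable.
\end{enumerate}
If $G\ne0$, all runs can be taken with $u=0$.
\end{thm}

\begin{proof}
\emph{Step 1: Removing the feedthrough.} Let $b=Bu^b+Gd^b$ be a nonzero column of $[\,B\ \ G\,]$, with $u^b=0$ if $G\ne0$. A linear change of state coordinates makes $b$ the first coordinate vector and changes norms only by constant factors. Pad $P$ with zero rows so that it has $2n-1$ rows.

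Write the matrices of the cycle as $M_k=(A_k,C_k)$, and put $\hat A_k=A_k-GH^\dagger C_k$ and $\delta_k^0=(I-H^\dagger H)\delta_k$. Then
\begin{equation}\label{eq:cycle}
e_{k+1}=\hat A_ke_k+G\delta^0_k,\quad PC_ke_k=0,\quad H\delta_k^0=0 .
\end{equation}
A small change of $A_k$ and $\delta_k^0$ makes $\hat A_k$ invertible and preserves \eqref{eq:cycle}. Indeed, if $\hat A_ke_k=0$, first move a small fraction of $G\delta_k^0=e_{k+1}$ into $\hat A_ke_k$. Then use that invertible matrices are dense among those with a prescribed nonzero value at $e_k$.

Extend $M_k$ periodically, and multiply $e_k,\delta^0_k$ by $\lambda$ in each period. Then $|e_k|$ is comparable to $\lambda_0^k$, where $\lambda_0=\lambda^{1/T_0}>1$. The data
\begin{gather*}
A=\frac{|e_k|}{|e_{k+1}|}\hat A_k,\quad C=PC_k,\quad \kappa=\frac{G\delta_k^0}{|e_{k+1}|},\\
e=e_k/|e_k|,\quad e^+=e_{k+1}/|e_{k+1}|
\end{gather*}
form finitely many normalized steps. Apply Lemma~\ref{lem:step} to them, with $\eta$ to be fixed in Step 3.

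\emph{Step 2: Local models.} For each horizon $T$ that is a power of two, and for $0\le k\le T$, put
\begin{gather*}
r_k=\lambda_0^{-T/2}|e_k|,\qquad\theta=\lambda_0^{-T},\\
\alpha_k=\Lambda^{-nk},\qquad R_k=\Lambda^{nT+k+1}\theta^{-2n}.
\end{gather*}
Since $\alpha_kR_k\ge\Lambda\theta^{-2n}$, the lemma supplies maps $\Phi_k=(\Phi_k^1,\Phi_k^2)$ for $0\le k<T$. Define
\[
F_{T,k}(x)=M_kx+\big(r_{k+1}\Phi^1_k(x/r_k),\ r_kP^\top\Phi_k^2(x/r_k)\big).
\]
The second term has Lipschitz constant $O(\eta)$ and size $O(\lambda_0^{T/2})$, with constants that depend only on the cycle and $P$. Also choose $M_*=(A_*,C_*)\in\cU$ with $(A_*,b)$ controllable, which is possible because $\cU$ is open.

\emph{Step 3: Gluing.} Let $\Gamma$ be large. Shell $i\ge1$ is the set $\Gamma^{3i-1}\le|x|\le\Gamma^{3i+1}$, and shell $0$ is $\Ball(0,\Gamma)$. Let $(\chi_i)$ be the partition of unity with $\chi_i=1$ on shell $i$ that is affine in $\log|x|$ between consecutive shells. Choose $i_0$ with $\Omega\subset\Ball(0,\Gamma^{3i_0})$. Put $F=\sum_i\chi_iF^i$, where
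\begin{itemize}
\item $F^i=F_0$ for $i\le i_0$;
\item $F^{3T+k}=F_{T,k}$ for powers of two $T>i_0+n$ and $0\le k<T$;
\item $F^i(x)=M_*x$ for all other $i$.
\end{itemize}
The ranges $[3T,4T)$ are disjoint, and each is preceded by at least $n$ shells of the third kind.

Where $\chi_i$ varies, $|F^i(x)|=O(|x|)$, and the derivative of $\chi_i$ has norm at most $1/(|x|\log\Gamma)$. Let $\cK\subset\cU$ be a compact convex set containing $M_*$, all $M_k$ and the Jacobians of $F_0$. The Jacobian of $F$ is then within $O(\eta+1/\log\Gamma)$ of $\cK$. Taking first $\eta$ small and then $\Gamma$ large gives $F\in\cS(\cU)$. We also take $\Gamma$ so large that $r_kR_k\le\Gamma^T$ for all $0\le k\le T$.

\emph{Step 4: Reaching the shells.} Write $F+h=(\tilde f,\tilde g)$ and $\hat f=\tilde f-GH^\dagger\tilde g$. Let $T$ be large in terms of $h,x_0,\nu,\tau$. For convenience, number time from $-n$. Let $o_{-n}$ be the initial state, and put
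\[
o_{k+1}=\Gamma^{3(3T+k+1)}b+\begin{cases}\tilde f(o_k),&k<0,\\ \hat f(o_k),&k\ge0.\end{cases}
\]
The Lipschitz constants of $\tilde f$ and $\hat f$ are bounded independently of $\Gamma$. So, for large $\Gamma$ and $T$, induction gives
\[
|o_k-\Gamma^{3(3T+k)}b|\le\tfrac14\Gamma^{3(3T+k)}\qquad(k>-n).
\]
All points within $O(\Gamma^T)$ of $o_k$ therefore lie in shell $3T+k$.

During the first $n$ steps, use zero noise and the inputs $(\Gamma^{3(3T+k+1)}+t_k)(u^b,d^b)$. Consider the dynamics in which $\tilde f$ is replaced, after the first step, by $A_*x$ plus the state component of $h$. For these dynamics, the state at time $0$ equals $o_0$ plus $[\,A_*^{n-1}b\ \cdots\ b\,]t$ plus an $O(\varepsilon)$-Lipschitz function of $t$ that vanishes at $t=0$. For small $\varepsilon$, the contraction principle shows that every point of $\Ball(o_0,2r_0R_0)$ is reached with $|t|=O(\Gamma^T)$. The intermediate states lie in shells where $F(x)=M_*x$, so this is a run of the true system.

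\emph{Step 5: Following the cycle.} Let
\[
X_0=\big\{(x,x'):\big|x'-x-e_0/|e_0|\big|\le1/2\big\}.
\]
It contains every $e_0/|e_0|$-cube, so it is $(1,R_0,o_0/r_0,e_0/|e_0|)$-rich.

Measure states at time $k$ in units of $r_k$. Since $H^\dagger P^\top=0$, on shell $3T+k$ we have
\[
\hat f(r_kx)=r_{k+1}\varphi(x),\qquad P\tilde g(r_kx)=r_kPP^\top\psi(x).
\]
Here $(\varphi,\psi)$ has the form in Lemma~\ref{lem:step}, with $\Phi_k$ and with a globally defined perturbation of Lipschitz constant $O(\varepsilon)$. Take $\varepsilon$ so small that this constant is at most $\varepsilon_1$. Define $X_{k+1}$ as the successor of $X_k$, with center $o_k/r_k$ and radius $R_k$. The points $\varphi(o_k/r_k)$ and $o_{k+1}/r_{k+1}$ differ by a multiple of $b$. By induction, $X_k$ is $(\alpha_k,R_k,o_k/r_k,e_k/|e_k|)$-rich for all $k\le T$.

In particular, $X_T$ is nonempty. Trace usable pairs backward and undo the scaling. This gives pairs $(x_k,x_k')$ for $0\le k<T$ with $|x_k-o_k|\le2r_kR_k$ and $r_k/2\le|x_k'-x_k|\le3r_k/2$. They lie in the correct shells. For $k<T-1$ and suitable $t_k\in\R$, they satisfy
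\begin{align*}
x_{k+1}&=\hat f(x_k)+t_kb+w_k,\\
x'_{k+1}&=\hat f(x'_k)+t_kb+\lambda_0^{-T/2}G\delta_k^0+w_k' .
\end{align*}
The terms $w_k,w_k'$ are $O(r_k\theta)=O(\lambda_0^{-T/2})$, and so is $P(\tilde g(x'_k)-\tilde g(x_k))$ for all $k<T$. Set $t_{T-1}=0$. These equations are realized in \eqref{eq:sys} by $u_k=t_ku^b$ and
\begin{align*}
d_k&=t_kd^b-H^\dagger\tilde g(x_k),\\
d_k'&=t_kd^b-H^\dagger\tilde g(x_k')+\lambda_0^{-T/2}\delta^0_k .
\end{align*}
The noise-free outputs differ by $P^\top P(\tilde g(x_k')-\tilde g(x_k))$, which measurement noise cancels.

By Step 4, the first member of the pair at time $0$ is reachable. The second run copies the first before time $0$, except for a process noise of size at most $3r_0/2$ at time $-1$. For large $T$, all noises are at most $\nu$.

\emph{Step 6: Conclusion.} The outputs agree through time $T-1$. For large $T$, all inputs are at most $\Gamma^{13T}$, and the states at time $T-1-\tau$ differ by at least $\lambda_0^{T/4}$. Continue both runs with zero inputs and noise. Given $\bar d$, take the largest power of two with $\Gamma^{13T}\le\bar d$. Then $\bar d<\Gamma^{26T}$, and (a) follows with $\gamma=\log\lambda_0/(104\log\Gamma)$ after restoring the time origin.

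For (b), fix $x_0,\nu,\tau$. Apply (a), follow the first run until just after time $k+\tau$, and apply (a) again from the state reached, with $\bar d\to\infty$. This defines a single run. At each stage, a second run has the same data up to the relevant time and a state at distance at least $\bar d^{\,\gamma}$. So every observer with delay $\tau$ has unbounded widths along this run.
\end{proof}

\begin{rem}[Smoothness]\label{rem:smooth}
The obstruction does not depend on roughness below the noise level. Fix $\nu>0$ and convolve $F$ with a Gaussian so narrow that the result $F^\nu$ satisfies $|F^\nu-F|\le\nu/2$. Then $F^\nu\in\cS(\cU)$ is real analytic, and each of its derivatives of positive order is bounded. A run of $F+h$ at noise level $\nu/2$ is a run of $F^\nu+h$ at level $\nu$. Hence no system in the $\varepsilon$-ball around $F^\nu$ has a stable observer at noise level $\nu$.
\end{rem}

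\begin{thm}[Dense Versus Universal Existence]\label{thm:main}
Suppose that $[\,B\ \ G\,]\ne0$ and $l-\rk(H)\le2n-1$. For every nonempty open convex $\cU$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\cU$ has no hidden cycle;
\item[(ii)] every system in $\cS(\cU)$ is solvable;
\item[(iii)] the solvable systems are dense in $\cS(\cU)$;
\item[(iv)] the weakly solvable systems are dense in $\cS(\cU)$.
\end{enumerate}
In particular, the weakly solvable systems are not dense among all Lipschitz systems.
\end{thm}

\begin{proof}
Theorem~\ref{thm:suff} gives (i)$\Rightarrow$(ii), the implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate, and Theorem~\ref{thm:robust} gives (iv)$\Rightarrow$(i). The matrix $(2I,0)$ gives a hidden cycle in the whole space.
\end{proof}

\subsection{Density with $2n+1$ Feedthrough-Free Outputs}

It remains to show that some bound on $q$ is needed. Put $m=2n+1$ and fix a bounded set $\Omega\subset\R^n$. A map $\psi:\R^n\to\R^m$ has \emph{multiplicity $\mu\ge1$ at scale $\sigma$} if the preimage in $\Omega$ of every ball of radius $10\sigma$ meets at most $\mu$ cells of the grid of mesh $\sigma$.

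\begin{lem}[Separation at One Scale]\label{lem:sep}
There is $c_n\ge3^n$ with the following property. Let $j\in\{2,m\}$ and $\kappa_j\triangleq n+1-n/(j-1)$. Let $\psi$ be $1$-Lipschitz with multiplicity $\mu$ at scale $\sigma$. Let $0<\varepsilon\le1$, $Q\ge20$ and $Q^{\kappa_j}\ge c_n\mu\varepsilon^{-m}$. Then there is $h$ with $\Lip(h)\le\varepsilon$ and $|h|\le\sigma$ such that $\psi+h$ maps no $j$ points of $\Omega$ with mutual distances at least $6\sigma$ into a ball of radius $10\sigma/Q$. Moreover, $\psi+h$ has multiplicity $c_nQ^n$ at scale $\sigma/Q$.
\end{lem}

\begin{proof}
Let $V$ range over the cells of mesh $\sigma$, and put
\[
h(x)=\sum_V\max\{0,1-\dist(x,V)/\sigma\}\,\omega_V,
\]
with independent $\omega_V$ uniform on $\Ball(0,5^{-n}\varepsilon\sigma)$. The two bounds on $h$ always hold.

Call a set of $j$ cells \emph{relevant} if they are mutually at least $4\sigma$ apart and contain points of $\Omega$ whose images under $\psi$ are within $3\sigma$ of each other. Any forbidden $j$ points lie in a relevant set. By the multiplicity bound, a cell belongs to at most $\mu^{j-1}$ relevant sets.

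Fix a $(\sigma/Q)$-net with $O(Q^n)$ points in each cell. For a relevant set $\{V_1,\dots,V_j\}$, consider the event that some net points $x_i\in V_i$ have images under $\psi+h$ within $24\sigma/Q$ of each other. It suffices to avoid all these events. Condition on all variables except $\omega_{V_2},\dots,\omega_{V_j}$. Then $h(x_1)$ and the differences $h(x_i)-\omega_{V_i}$ are fixed. So the event has probability
\[
O\big(Q^{nj}(\varepsilon Q)^{-m(j-1)}\big)=O\big((Q^{-\kappa_j}\varepsilon^{-m})^{j-1}\big).
\]
It shares variables with $O(\mu^{j-1})$ other events. Proposition~\ref{prop:lll} applies if $c_n$ is large.

Finally, the preimage in $\Omega$ of a ball of radius $10\sigma/Q$ is now covered by $j-1$ balls of radius $6\sigma$. This gives the new multiplicity.
\end{proof}

\begin{thm}[Dense Existence]\label{thm:dense}
Suppose that $l-\rk(H)\ge2n+1$. Every Lipschitz system can be made solvable by adding to $g$ a map with arbitrarily small Lipschitz constant. Hence the solvable systems are dense in every class $\cS(\cU)$.
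\end{thm}

\begin{proof}
Let $\psi$ consist of the first $m$ entries of $Pg$, scaled so that $\Lip(\psi)\le1/2$. Since $PP^\top=I$, any perturbation of $\psi$ is realized by a comparable perturbation of $g$. We apply Lemma~\ref{lem:sep} from large to small scales. The steps with $j=2$ separate points, and those with $j=m$ keep the multiplicity small.

Put $\vartheta=1+1/(4n)$ and choose an integer $s$ with $\vartheta^{s-1}\ge n+1$. For $i\ge0$, let $a_i=4(2m+1)\vartheta^{\,i\bmod s}$. Let $j_i=2$ if $i\equiv s-1\pmod s$, and $j_i=m$ otherwise. Since $\kappa_2=1$ and $\kappa_m=n+1/2$, in both cases
\[
a_i\kappa_{j_i}\ge na_{i+1}+2m+1 .
\]
Put $Q_i=(i+i_0)^{a_i}$, $\varepsilon_i=(i+i_0)^{-2}$, $\sigma_0=1$ and $\sigma_{i+1}=Q_i\sigma_i$. For large $i_0$, the sum $\sum_i\varepsilon_i\le1/2$ is as small as we wish, $Q_i\ge20$, and
\[
Q_i^{\kappa_{j_i}}\ge c_n^2Q_{i+1}^n\varepsilon_i^{-m}\quad\text{for all }i .
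\]

Fix $i_1$ and let $\Omega=\Ball(0,\sigma_{i_1+1})$. Then $\psi$ has multiplicity $3^n$ at scale $\sigma_{i_1+1}$. Apply the lemma successively for $i=i_1,\dots,0$, with parameters $\sigma_{i+1},Q_i,\varepsilon_i,j_i$. The steps after step $i$ change the map by at most $2\sigma_i$ in total. So the final map $\tilde\psi$ satisfies
\begin{equation}\label{eq:coarse}
|x-x'|\ge6\sigma_{i+1}\ \Longrightarrow\ |\tilde\psi(x)-\tilde\psi(x')|\ge16\sigma_i
\end{equation}
for $x,x'\in\Omega$ and all $i\le i_1$ with $j_i=2$. Subtract a constant so that $\tilde\psi(0)=\psi(0)$, and let $i_1\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence converges to a map with $\Lip(\tilde\psi-\psi)\le\sum_i\varepsilon_i$ that satisfies \eqref{eq:coarse} on $\R^n$ for all $i$ with $j_i=2$.

For the perturbed system, $P(y_k-Du_k)$ determines $\tilde\psi(x_k)$ up to $O(\nu)$. Since $\sigma_i\to\infty$, \eqref{eq:coarse} bounds the diameter of the set of compatible states, uniformly over all runs. Return the smallest interval containing this set, and enclose the input by \eqref{eq:input}.
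\end{proof}

\section{Illustrative Example}

Let $n=p=2$, $l=4$ and $B=D=0$. The first unknown input is added to the first state equation, and the second to the fourth output. Thus $\rk(H)=1<p$ and $q=3=2n-1$. For $a_1,a_2,a_3>0$, define $\cU$ by
\begin{gather*}
\Big|\frac{\partial f_2}{\partial x_1}\Big|<a_1,\qquad\Big|\frac{\partial f_2}{\partial x_2}\Big|<a_2,\\
1<\frac{\partial g_i}{\partial x_1}<2,\qquad\Big|\frac{\partial g_i}{\partial x_2}\Big|<a_3\qquad(i=1,2,3),
\end{gather*}
with arbitrary open intervals for the remaining entries.

Along a hidden cycle, the entries of $e_k$ satisfy $|e_{k,1}|\le a_3|e_{k,2}|$ and $|e_{k+1,2}|\le(a_2+a_1a_3)|e_{k,2}|$. So there is no hidden cycle if $a_2+a_1a_3\le1$. Otherwise, choose $0<a_i'<a_i$ with $\lambda=a_2'+a_1'a_3'>1$. Take $e_0=(a_3',1)$, the row $[\,a_1'\ \ a_2'\,]$ for $f_2$, and the row $[\,t\ \ {-ta_3'}\,]$ for $g_1,g_2,g_3$, with $t$ slightly above $1$. The two unknown inputs adjust the other two equations, and we obtain a hidden cycle of length one. By Theorem~\ref{thm:main}, the solvable systems are dense in this class exactly when
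\[
a_2+a_1a_3\le1,
\]
and then all systems in the class are solvable.

Now let $a_1=a_3=1$ and $a_2=1/2$. The cycle above makes three sensor gradients parallel, which looks like a removable coincidence. For almost every \emph{linear} member of the class, the three unattacked sensors have rank two, and a single measurement encloses the state. Nevertheless, the class contains an open ball of nonlinear systems that have no stable observer at any positive noise level or fixed delay. If two more unattacked sensors with the same bounds are added, the hidden cycle persists, but $q=5$ and Theorem~\ref{thm:dense} makes the solvable systems dense.

\section{Conclusion}

We considered open convex Jacobian classes in which an unbounded input enters the state equation. With at most $2n-1$ feedthrough-free outputs, the absence of hidden cycles is necessary and sufficient for stable input and state interval observers to exist, whether for every system or only for a dense set. With at least $2n+1$ such outputs, they always exist densely. These results concern existence: the observers above solve global optimization problems, and we give no general algorithm for detecting hidden cycles. We have not settled the case of exactly $2n$ outputs, nor whether the solvable systems contain an open dense set when there are more.

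\end{document}
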